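# The Diversity Index Fixes the Communication Exponent of Distributed Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz, Gangrade, Daneshmand and Saligrama extracted from trained linear transformers a distributed solver, EAGLE, that fills in a missing entry without forming a regression parameter. It still exchanges $d$-dimensional vectors, as a parameter estimator would. We ask how many bits the prediction itself requires. For a fixed number of machines, diversity index $\alpha$ and accuracy $\varepsilon$, the answer is $\Theta(d^{1-1/k})$ for an integer $k$, except possibly at a discrete set of accuracies. We identify $k$ through a noncommutative approximation problem. With sufficiently many machines,

$$k=\left\lfloor \frac{\operatorname{arccosh}(1/\varepsilon)}{2\operatorname{artanh}\sqrt\alpha}\right\rfloor$$

whenever this is positive, and the bound is attained by EAGLE with Chebyshev steps and heavily compressed messages. The lower bound holds for all randomized interactive protocols. Prediction therefore always takes sublinear communication, whereas estimating the parameter takes $\Omega(d)$ bits.

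## 1 Introduction

Lutz et al. (2025) train linear transformers to complete a masked block of a low-rank matrix whose columns are spread over $M$ machines. In the learned algorithm, each machine conditions its own data and the machines average their updates to the query column. The number of rounds is governed by the *diversity index* $\alpha$, the least eigenvalue of the average projection onto the machines' column spaces.

A central point of that work is that the transformer maps data to data and never represents a parameter. In the scalar case its entire output is one number. Yet each round costs $\Theta(d)$ floats per machine, enough to transmit a parameter.

> *Does predicting without a parameter save communication, and if so, how much?*

**A staircase of exponents.** It saves a power of $d$, and the power can be computed exactly. For example, with $\alpha=1/4$ and a large fixed number of machines, the optimal total communication is as follows.

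| accuracy $\varepsilon$ | 0.3 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|
| bits | $\Theta(1)$ | $\Theta(d^{1/2})$ | $\Theta(d^{2/3})$ | $\Theta(d^{3/4})$ |

The exponent jumps precisely when optimally tuned EAGLE, after local conditioning, needs one more round.

**Summary of Contributions.**

- *A sublinear protocol.* Compressing EAGLE's messages may make its iterates very inaccurate in norm, but its prediction survives.
- *An exact characterization.* For every fixed $M$ we match the upper and lower bounds up to constant factors, with no slack in $\alpha$ or $\varepsilon$ (Theorem 1).
- *A closed form.* For large $M$ the jumps converge to the Chebyshev thresholds. For $M=2$ they are given by a scalar approximation problem (Theorem 2).

## 2 Related Work

*Distributed solvers.* Lutz et al. (2025) prove a bound of $O(\log\kappa_{\max}+\alpha^{-1}\log(1/\varepsilon))$ rounds, where $\kappa_{\max}$ is the largest local condition number. After conditioning, their loop is the block Cimmino iteration. Accelerated projection methods improve $\alpha^{-1}$ to $\alpha^{-1/2}$ (Azizan-Ruhi et al., 2017). These methods, and the bit-efficient solvers of Ghadiri et al. (2024), communicate $\Omega(d)$ bits. Acharya et al. (2019) obtain sublinear communication for excess risk under the training distribution. Our query is arbitrary.

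*Communication lower bounds.* Raz (1999) gave sublinear protocols for the vector-in-subspace problem and a two-step variant. Klartag and Regev (2011) proved an $\Omega(n^{1/3})$ lower bound for the former, and Wang (2026) obtained tight bounds. We need a multiparty estimate of this kind for products of orthogonal matrices, and prove it as a tool in §A.3. That proof follows two ideas from work on Gap-Hamming: anticoncentration on rectangles (Chakrabarti and Regev, 2012), and integration of a first-order bound (Girish et al., 2023).

Two-party bounds cannot settle our question by grouping the machines. If $\alpha>1/2$, then in any split into two groups, the larger group can determine the parameter by itself.

*Approximate degree.* The exponent $1-1/k$ is familiar from the query complexity of $k$-fold Forrelation (Bansal and Sinha, 2021). Our variance calculation is analogous to the repeated sampling of Bravyi et al. (2021). The closest precedent for our characterization is Montanaro and Shao (2023). They use dual polynomials and weighted paths to bound the query complexity of an entry of $f(A)$ in terms of the approximate degree of $f$. We borrow both devices. Their classical lower bound loses constant factors in the degree and the accuracy, and either loss would change our exponent. We avoid these losses through a locality lemma (§A.4).

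## 3 Method

**Block Completion Setup.** We consider noiseless scalar prediction. Machine $\mu\in[M]$ holds a matrix $A^\mu$ with $d$ rows and the labels $B^\mu=w^\top A^\mu$. Every machine knows the query $c\in\mathbb R^d$. We assume $|w|,|c|\le1$, and the missing entry is $D=\langle w,c\rangle$.

Let $P_\mu$ be the orthogonal projection onto the column space of $A^\mu$. Machine $\mu$ can compute $P_\mu$ and $P_\mu w$ locally. A tuple of projections, in any finite dimension, is *admissible* if its diversity index is at least $\alpha$:

$$\bar P:=\frac1M\sum_\mu P_\mu\succeq\alpha I .$$

**Protocols.** The machines broadcast bits and share public randomness. The number of rounds is unrestricted, and messages are arbitrary Borel functions. The output is determined by the transcript, the query and the public randomness.

Let $\mathrm{CC}(d)$ be the least worst-case total number of bits needed to output $D$ to within $\varepsilon$, with probability at least $2/3$, on every admissible instance. Throughout, $M,\alpha,\varepsilon$ are fixed and $d\to\infty$.

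For comparison, outputting $w$ to within $\varepsilon<1$ takes $\Omega(d)$ bits, because a ball of radius $\varepsilon$ covers only an $e^{-\Omega(d)}$ fraction of the unit sphere.

**Words and Thresholds.** A *word* of length $\ell$ is a sequence $\omega=(\mu_1,\dots,\mu_\ell)$ in which consecutive letters differ. Write $P_\omega=P_{\mu_\ell}\cdots P_{\mu_1}$, with the empty word giving $I$. Let $\mathcal W_k$ be the space of formal linear combinations of words of lengths $1,\dots,k$.

**Definition 1 (Thresholds).** For a linear combination $f$ of words, let $\|f\|_\alpha$ be the supremum of $\|f(P)\|_{\rm op}$ over admissible tuples. Set

$$E_k:=\inf_{f\in\mathcal W_k}\|1-f\|_\alpha .$$

The empty word is excluded from $\mathcal W_k$ because machine $\mu$ has access to $w$ only through $P_\mu w$.

## 4 Compressed Algorithm

**Messages.** To send $x\in\mathbb R^d$, a machine uses fresh public standard Gaussian vectors $g_1,\dots,g_s$. It broadcasts the signs of $\langle g_i,x\rangle$ and an unbiased random rounding $\lambda$ of $|x|$ to an adjacent multiple of $1/s$. Everyone then forms

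$$\mathcal Q(x)=\frac{\lambda\sqrt{\pi/2}}{s}\sum_{i=1}^s\operatorname{sign}\langle g_i,x\rangle\,g_i .$$

Each summand has mean $\sqrt{2/\pi}\,x/|x|$ and second moment $I$, and $\operatorname{Var}\lambda\le1/(4s^2)$. With $\mathcal Q(0)=0$, it follows that

$$\mathbb E\,\mathcal Q(x)=x,\qquad \operatorname{Cov}\mathcal Q(x)\preceq\tfrac2s(1+|x|^2)I. \tag{1}$$

**Compressed EAGLE.** Starting from $C_0=c$, run

$$C_i=C_{i-1}-\frac{\gamma_i}{M}\sum_\mu\mathcal Q(P_\mu C_{i-1})\quad(i\le k),\qquad \hat D=\sum_{i=1}^{k+1}\frac{\gamma_i}{M}\sum_\mu\langle P_\mu w,C_{i-1}\rangle. \tag{2}$$

Without $\mathcal Q$, this is the distributed EAGLE loop after exact local conditioning. We take the $\gamma_i^{-1}$ to be the $k+1$ Chebyshev nodes of $[\alpha,1]$.

**General words.** To estimate $\langle w,P_\omega c\rangle$, set $x_0=c$. For $i<\ell$, machine $\mu_i$ broadcasts $x_i=\mathcal Q(P_{\mu_i}x_{i-1})$. Machine $\mu_\ell$ then announces $\langle P_{\mu_\ell}w,x_{\ell-1}\rangle$. Taking linear combinations estimates $\langle w,f(P)c\rangle$ for any $f\in\mathcal W_{k+1}$.

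## 5 Evaluation of the Communication Cost

All proofs appear in Appendix A.

### 5.1 Any number of machines

**Theorem 1.** *Let $M\ge2$, $0<\alpha<1-1/M$ and $k\ge1$. If $E_{k+1}<\varepsilon<E_k$, then*

$$\mathrm{CC}(d)=\Theta\big(d^{1-1/k}\big).$$

The thresholds $E_k$ are positive and tend to zero, so the theorem covers every $\varepsilon<E_1$ other than the thresholds themselves. For $\varepsilon>E_1$, $O(1)$ bits suffice. For $\alpha>1-1/M$ the problem is trivial, since every machine can compute $w$.

*Mechanism of the upper bound.* Each compression multiplies the squared norm by about $d/s$, but it spreads the added noise over all $d$ directions. After $k$ compressions, the variance in any one direction is $O(d^{k-1}/s^k)$. Prediction uses only one direction.

*Mechanism of the lower bound.* Duality gives two instances whose answers are more than $2\varepsilon$ apart, and whose moments $\langle w,P_\omega c\rangle$ agree for $1\le|\omega|\le k$. We connect them by two kinds of moves.

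1. The first kind preserves all moments up to some larger length $L$. A locality lemma shows that a cheap protocol cannot detect such a move, whatever algebraic relations the projections satisfy.
2. The second kind adjusts the moments of lengths between $k+1$ and about $L$, using auxiliary instances built on paths. Detecting it takes $\Omega(d^{1-1/k})$ bits.

The auxiliary instances can be given arbitrarily small weight, so no accuracy is lost.

### 5.2 Evaluating the thresholds

**Theorem 2.** *Let $\bar E_k=1/\cosh(2k\operatorname{artanh}\sqrt\alpha)$. For every $M$,*

$$\Big(1-\frac{2k^2}{(1-\alpha)M}\Big)\bar E_k\le E_k\le\bar E_k .$$

*For $M=2$ and $\alpha<1/2$, $E_k$ is the minimum of $\max_{x\in[\alpha,1-\alpha]\cup\{1\}}|r(x)|$ over polynomials $r$ of degree at most $k$ with $r(0)=1$.*

**Corollary 3.** *Suppose $\operatorname{arccosh}(1/\varepsilon)/(2\operatorname{artanh}\sqrt\alpha)$ lies strictly between the integers $k\ge1$ and $k+1$. For every fixed*

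$$M>\frac{2k^2}{(1-\alpha)(1-\varepsilon/\bar E_k)},$$

*we have $\mathrm{CC}(d)=\Theta(d^{1-1/k})$, and iteration (2) attains this bound.*

**Take-away.** With many machines, no protocol improves on compressed EAGLE by more than a constant factor. This includes protocols that use many more rounds or nonlinear messages.

## 6 Conclusions

The distinction between predicting and estimating has a measurable effect on communication. The diversity index was introduced to bound the rounds of one algorithm. Together with the accuracy and the number of machines, it also determines the exponent of $d$ in the cost of the best possible protocol.

*Limitations.* The results concern noiseless scalar prediction, and the constants depend on $M,\alpha,\varepsilon$. We do not determine the cost at $\varepsilon=E_k$ or at $\alpha=1-1/M$. For small $M\ge3$, the thresholds have a variational description but we give no closed form. We make no claim that training discovers the compressed algorithm.

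## A Theoretical Analyses

### A.1 Analysis of the Compressed Iteration

**Lemma 4.** *Let $1\le s\le d$, fix $x_0$ with $|x_0|\le1$, and let $x_i=L_ix_{i-1}+\xi_i$ for $i\le k$, where the $L_i$ are fixed matrices of norm $O(1)$. Suppose that, given the past, $\xi_i$ is centered with covariance at most $O(1/s)(1+|x_{i-1}|^2)I$. Then $\mathbb E|x_i|^2=O((d/s)^i)$ and $\operatorname{Cov}x_i\preceq O(d^{k-1}/s^k)I$.*

*Proof.* Taking traces gives $1+\mathbb E|x_i|^2\le O(d/s)(1+\mathbb E|x_{i-1}|^2)$, which proves the first claim. Also

$$\operatorname{Cov}x_i=L_i(\operatorname{Cov}x_{i-1})L_i^\top+\mathbb E\xi_i\xi_i^\top,$$

and the last term is at most $O(s^{-1}(d/s)^{i-1})I$. ∎

*Proof of the upper bound in Theorem 1.* Choose $f\in\mathcal W_{k+1}$ with $\|1-f\|_\alpha<\varepsilon$, and set $s=\lceil Kd^{1-1/k}\rceil$. By (1) and Lemma 4, the word-by-word estimate has mean $\langle w,f(P)c\rangle$ and variance $O(K^{-k})$. Take $K$ to be a large constant, and round the announced scalars to a sufficiently fine constant grid. By Chebyshev's inequality the error is at most $\varepsilon$ with probability $0.9$.

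The signs cost $O(s)$ bits. In a self-delimiting code, the final scalars cost $O(1)$ expected bits, because their second moments are bounded. The rounded norms cost $O(\log d)$ expected bits. When $k=1$ they cost $O(1)$ bits, since only vectors of norm at most one are sent. Aborting at twenty times the bound on the expected cost gives the worst-case bound. ∎

The same proof applies to (2), whose mean is $\langle w,(I-\prod_{i\le k+1}(I-\gamma_i\bar P))c\rangle$ by telescoping.

### A.2 Analysis of the Thresholds

*Proof of Theorem 2.* If $r$ has degree at most $k$ and $r(0)=1$, then $1-r(\bar P)\in\mathcal W_k$. By Chebyshev's theorem, the least possible value of $\|r\|:=\max_{[\alpha,1]}|r|$ is $1/T_k(\frac{1+\alpha}{1-\alpha})=\bar E_k$. This proves the upper bound.

For the lower bound we use Minsky–Papert symmetrization. In dimension one, a tuple is a point of $\{0,1\}^M$. For $f\in\mathcal W_k$, the average of $1-f$ over the points with $j$ ones equals $r(j/M)$, where $r$ is a polynomial of degree at most $k$ with $r(0)=1$. Hence $|r(j/M)|\le\|1-f\|_\alpha$ whenever $j/M\ge\alpha$. Every point of $[\alpha,1]$ is within $1/M$ of such a grid point, so Markov's polynomial inequality gives

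$$\|r\|\le\|1-f\|_\alpha+\frac{2k^2}{(1-\alpha)M}\|r\| .$$

Since $\|r\|\ge\bar E_k$, the bound follows.

Now let $M=2$. By Jordan's lemma on pairs of projections, the eigenvalues of $\bar P$ in $(0,1)$ are symmetric about $1/2$. The spectrum of an admissible pair thus lies in $[\alpha,1-\alpha]\cup\{1\}$, which gives one inequality.

Conversely, for $x\in[\alpha,1-\alpha]$, let $P_1,P_2$ project onto $(\sqrt x,\pm\sqrt{1-x})$. For $x=1$, take $P_1=P_2=1$ in dimension one. These pairs are admissible, and the $(1,1)$ entry of $P_\omega$ is $x(2x-1)^{|\omega|-1}$. So the $(1,1)$ entry of $I-f(P)$ is a polynomial in $x$ of degree at most $k$ with value one at zero. ∎

Corollary 3 follows, since its hypotheses give $E_{k+1}\le\bar E_{k+1}<\varepsilon<E_k$ and $\alpha<1-1/M$.

### A.3 Analysis of a Single Long Word

Fix a word $(\mu_1,\dots,\mu_\ell)$ with $\ell\ge2$, and let $n\ge4$. Constants in this section may depend on $\ell$. Let $O_1,\dots,O_\ell$ be independent and Haar distributed on $SO(n)$. Give $O_i$ to machine $\mu_i$, and put $\tau=e_1^\top O_\ell\cdots O_1e_1$.

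**Lemma 5.** *If $\phi\in\{0,1\}$ is the output of an $s$-bit protocol, then*

$$|\mathbb E\,\phi\tau|\le C(s+\log n)^{(\ell-1)/2}\,n^{-\ell/2}.$$

***Useful Definitions.*** Put $\rho=(s+\log n)^{1/2}$ and

$$z_1=\sqrt n\,O_1e_1,\qquad z_i=\sqrt n\,O_i\ \ (1<i<\ell),\qquad z_\ell=\sqrt n\,O_\ell^\top e_1 .$$

We view matrices as vectors in $\mathbb R^n\otimes\mathbb R^n$, so that $\mathbb Ez_iz_i^\top=I$ for all $i$. We use two standard facts.

- Give $SO(n)^b$ the metric equal to $\sqrt n$ times the Frobenius distance. Haar measure then satisfies a Poincaré inequality and sub-Gaussian concentration for Lipschitz functions, with absolute constants (Meckes, 2019, Ch. 5).
- Suppose two probability measures on a compact metric space satisfy $\nu(E)\le\sigma(E^r)+\delta$ for every closed set $E$, where $E^r$ is its closed $r$-neighbourhood. Then they have a coupling under which the distance exceeds $r$ with probability at most $\delta$ (Strassen, 1965).

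**Lemma 6.** *Suppose a machine holds $b\ge1$ of the matrices. Condition them on an event of probability at least $2^{-s}n^{-\ell}$, and let $x_1,\dots,x_b$ be the corresponding vectors $z_i$ under this conditioning. Put $\bar X=\mathbb E\bigotimes_ix_i$ and $T=\mathbb E\bigotimes_i(x_ix_i^\top-I)$. Then $T=\bar X\bar X^\top+S+R$, where $S\succeq0$ and*

$$|\bar X|^2+\operatorname{tr}S=O(\rho^{2b}),\qquad\|R\|_{\rm op}=O(\rho^{2b-2}),\qquad\|R\|_F=O(\rho^{2b-1}).$$

*Proof.* Let $\delta=n^{-10\ell}$. A set of conditional probability at least $\delta$ has Haar measure at least $\delta2^{-s}n^{-\ell}$. By concentration, its $O(\rho)$-neighbourhood has Haar measure at least $1-\delta$. Strassen's theorem therefore lets us write $x_i=z_i+a_i$, where the $z_i$ have their original independent laws and all $|a_i|=O(\rho)$ outside an event of probability $\delta$.

Set the $a_i$ to zero on that event. This changes $T$ and $\bar X\bar X^\top$ by $O(1)$ in Frobenius norm, which can be absorbed into $R$. We may thus assume that $|a_i|=O(\rho)$ always.

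For $J\subseteq[b]$, let $\Sigma_J=\mathbb E\bigotimes_{i\in J}x_ix_i^\top$. For a unit tensor $y$, expand $\langle y,\bigotimes_{i\in J}(z_i+a_i)\rangle$. Contracting $y$ with any subset of the $z_i$ leaves a tensor of mean squared norm one. Hence $\|\Sigma_J\|_{\rm op}=O(\rho^{2|J|})$.

Since $\Sigma_{[b]}\succeq\bar X\bar X^\top$, we get $|\bar X|^2=O(\rho^{2b})$. Since $T=\sum_J(-1)^{b-|J|}\Sigma_J\otimes I$, we also get

$$T':=T-\bar X\bar X^\top\succeq-\vartheta I,\qquad\vartheta:=C\rho^{2b-2}.$$

Next expand each factor of $T$ as $a_ia_i^\top+a_iz_i^\top+z_ia_i^\top+(z_iz_i^\top-I)$. After permuting indices, every term except $\mathbb E\bigotimes_ia_ia_i^\top$ has the form $\mathbb E[\Phi\otimes\Psi]$. Here $\Phi$ is a tensor product of independent factors $z_i$ or $z_iz_i^\top-I$, and $|\Psi|=O(\rho^{2b-1})$.

The Poincaré inequality gives $\operatorname{Var}(z_i^\top Yz_i)=O(\|Y\|_F^2)$ for every matrix $Y$. Therefore $\|\mathbb E\Phi\Phi^\top\|_{\rm op}=O(1)$. Applying Cauchy–Schwarz to each coordinate of $\Psi$ yields $\|\mathbb E[\Phi\otimes\Psi]\|_F^2=O(\mathbb E|\Psi|^2)$. Consequently

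$$T'=K+K',\qquad \|K\|_*=O(\rho^{2b}),\qquad \|K'\|_F=O(\rho^{2b-1}),$$

where $K=\mathbb E\bigotimes_ia_ia_i^\top-\bar X\bar X^\top$ and $\|\cdot\|_*$ is the nuclear norm.

Let $R$ be $T'$ with its eigenvalues capped at $\vartheta$, and let $S=T'-R\succeq0$. Then $\|R\|_{\rm op}\le\vartheta$, and

$$\|R\|_F^2+\vartheta\operatorname{tr}S=\langle R,T'\rangle\le\vartheta\|K\|_*+\|R\|_F\|K'\|_F .$$

So $\|R\|_F^2+2\vartheta\operatorname{tr}S\le2\vartheta\|K\|_*+\|K'\|_F^2=O(\rho^{4b-2})$, which gives the remaining bounds. ∎

*Proof of Lemma 5.* Fix the public randomness, and disregard machines that hold no matrix. Let $X_\mu$ be the tensor product of the $z_i$ held by machine $\mu$. Then $H:=n^{\ell/2}\tau$ is a multilinear form $\Lambda(X_1,\dots,X_M)$, obtained by contracting $\ell-1$ pairs of indices.

Define a multilinear form on matrices by $\Lambda_2((y_\mu y_\mu'^\top)_\mu)=\Lambda(y)\Lambda(y')$. It is nonnegative on positive semidefinite arguments. Each contracted pair joins two different machines, so repeated Cauchy–Schwarz gives $|\Lambda(y)|\le\prod_\mu|y_\mu|$ and

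$$|\Lambda_2(Y)|\le\prod_\mu\|Y_\mu\|_F. \tag{3}$$

If all arguments other than $Y_\nu$ are positive semidefinite, expanding them into rank-one terms gives

$$|\Lambda_2(Y)|\le\|Y_\nu\|_{\rm op}\prod_{\mu\ne\nu}\operatorname{tr}Y_\mu. \tag{4}$$

Write $z_iz_i^\top=I+D_i$. By orthogonality of $O_i$, the partial trace of $D_i$ over any one of its $\mathbb R^n$ factors is zero. In the expansion of $H^2$, a term therefore vanishes if it places some $D_i$ next to an identity. Only two terms remain:

$$H^2=n^{\ell-1}+\Lambda_2\Big(\big(\textstyle\bigotimes_{i:\mu_i=\mu}D_i\big)_\mu\Big).$$

Let $\Pi$ be the transcript. Conditioned on $\Pi$, the machines' inputs are independent. For a transcript of probability at least $2^{-s}n^{-\ell}$, Lemma 6 applies to every machine, and

$$\operatorname{Var}(H\mid\Pi)=n^{\ell-1}+\Lambda_2((T_\mu)_\mu)-\Lambda((\bar X_\mu)_\mu)^2 .$$

Expand $T_\mu=(\bar X_\mu\bar X_\mu^\top+S_\mu)+R_\mu$.

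- The term containing no $R_\mu$ is at least $\Lambda((\bar X_\mu)_\mu)^2$, by positivity.
- Terms containing exactly one are $O(\rho^{2\ell-2})$, by (4).
- Terms containing at least two are $O(\rho^{2\ell-2})$, by (3).

Thus $\operatorname{Var}(H\mid\Pi)\ge n^{\ell-1}-O(\rho^{2\ell-2})$. The other transcripts have total probability at most $n^{-\ell}$. Since $\mathbb EH=0$ and $\operatorname{Var}H=n^{\ell-1}$, the law of total variance gives $\mathbb E(\mathbb E[H\mid\Pi])^2=O(\rho^{2\ell-2})$. Hence $|\mathbb E\phi H|=O(\rho^{\ell-1})$. ∎

### A.4 Locality

We next show that a protocol using polynomially less than linear communication sees only moments of bounded length. The first step is a sampling estimate in the spirit of Raz (1999) and Klartag and Regev (2011).

It uses the following inequality of Chen, Dafnis and Paouris (2015). If $Y_1,\dots,Y_p$ are jointly Gaussian, each is standard, and their joint covariance is at most $\lambda I$, then $\mathbb E\prod_if_i(Y_i)\le\prod_i\|f_i(Y_i)\|_\lambda$ for all nonnegative $f_i$.

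**Lemma 7.** *Let $U$ be a uniformly random $r$-dimensional subspace of $\mathbb R^n$. Let $\mathcal S$ be an event about $U$ of probability at least $e^{-s}$, where $1\le s\le r$. Put $h(x)=\Pr(\mathcal S\mid x\in U)/\Pr(\mathcal S)$. For $x$ uniform on the sphere, $\mathbb E\,h(x)^q\le4$ whenever $0<q\le c_0(r/s)^{1/4}$, where $c_0>0$ is absolute.*

*Proof.* Let $\sigma$ be the uniform measure on the sphere. The measure $\nu=h\sigma$ is the law of a uniform unit vector of $U$, conditioned on $\mathcal S$. Fix a set $T$ with $\sigma(T)=e^{-a}$.

Realize $U$ as the column space of an $n\times r$ standard Gaussian matrix $G$. Put $\Psi(G)=\Pr_u(Gu/|Gu|\in T)$, where $u$ is a uniform unit vector of $\mathbb R^r$. Given $U$, the direction of $Gu$ is uniform in $U$. Thus, for every integer $p\ge1$,

$$\nu(T)=\mathbb E[\Psi\mid\mathcal S]\le e^{s/p}\|\Psi\|_p .$$

Let $\Theta$ have independent copies $u_1,\dots,u_p$ of $u$ as its columns. Given $\Theta$, the vectors $Gu_i$ are standard Gaussian with joint covariance at most $\|\Theta\|_{\rm op}^2I$. The cited inequality and the bound $y^{-2}\ge1-2(y-1)$ give

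$$\mathbb E\Psi^p\le\mathbb E\,e^{-ap/\|\Theta\|_{\rm op}^2}\le e^{-ap}\,\mathbb E\,e^{2ap(\|\Theta\|_{\rm op}-1)} .$$

Obtain $\Theta$ by normalizing the columns of an $r\times p$ Gaussian matrix $\Gamma$. Then $\mathbb E[\Gamma\mid\Theta]=\chi\Theta$, where $\chi\ge r/\sqrt{r+1}$ is the mean column length. Jensen's inequality, the bound $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt r+\sqrt p$, and Gaussian concentration now yield

$$\log\nu(T)\le-a+s/p+Ca\sqrt{p/r}+Ca^2p/r .$$

If $a\le\sqrt{sr}$, take $p=\lceil\sqrt{sr}/(1+a)\rceil$. Otherwise use $\nu(T)\le e^s\sigma(T)$. In both cases,

$$\nu(T)\le e^\beta\sigma(T)^{1-\beta},\qquad\beta=C'(s/r)^{1/4}.$$

Taking $T=\{h>y\}$ gives $\sigma(h>y)\le e\,y^{-1/\beta}$. Integrating shows that $\mathbb Eh^q\le1+e$ for $q\le1/(2\beta)$. ∎

***Hiding a small instance.*** Fix $\theta\in(0,1/2)$ and projections $P_1,\dots,P_M$ on $\mathbb R^m$. Let $Q_1,\dots,Q_M$ be independent uniformly random projections of corank $\lfloor\theta N\rfloor$ on $\mathbb R^N$.

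For $w,c\in\mathbb R^m$, let $\mathcal D(w,c)$ be the law of the instance $((P_\mu\oplus Q_\mu)_\mu,\ w\oplus0,\ c\oplus0)$ after a Haar-random orthogonal change of basis. A machine's data matrix is its projection. Call $c,P_1w,\dots,P_Mw$ the *sources* of $(w,c)$.

**Lemma 8 (Locality).** *Fix $\delta\in(0,1)$ and put $L=2\lceil5/\delta\rceil+2$. Suppose that*

$$\langle x,P_\omega y\rangle=\langle x',P_\omega y'\rangle\qquad(0\le|\omega|\le L)$$

*for all sources $x,y$ of $(w,c)$ and the corresponding sources $x',y'$ of $(w',c')$. Then the acceptance probabilities of any protocol with at most $s=N^{1-\delta}$ bits under $\mathcal D(w,c)$ and $\mathcal D(w',c')$ differ by $o(1)$ as $N\to\infty$. The bound is uniform over the protocol and the four vectors.*

It is essential below that $L$ does not depend on $m$.

*Proof.* Let $X:\mathbb R^m\to\mathbb R^{m+N}$ be the random isometry that embeds the small instance. Given $X$, the machines' projections $\hat P_\mu$ are independent. Each is uniform among the projections of its rank that satisfy $\hat P_\mu X=XP_\mu$.

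Let $V_j$ be the span of all words of length at most $j$ applied to the sources. The space $V_j^\mu=V_j+P_\mu V_j$ is $P_\mu$-invariant and lies in $V_{j+1}$.

Define *model $j$* by keeping $X$, the query, the labels and the ranks as before, but requiring $\hat P_\mu Xv=XP_\mu v$ only for $v\in V_j^\mu$. The law of the inputs in model $j$ is determined by the ranks and by the Gram matrix of the vectors $P_\omega x$, for sources $x$ and $|\omega|\le j+1$. It is therefore the same for $(w,c)$ and $(w',c')$ when $2j+2\le L$. It suffices to show that the protocol cannot distinguish the true model from model $j=\lceil5/\delta\rceil$.

Fix the public randomness. By the rectangle property, the true probability of a transcript $t$ given $X$ is $\prod_\mu p_\mu(t,X)$, where $p_\mu$ is the probability that machine $\mu$'s input is consistent with $t$. In model $j$ it is $\prod_\mu\bar p_\mu$, and rotation invariance gives $\bar p_\mu=\mathbb E[p_\mu\mid X|_{V_j^\mu}]$. With expectations under the true model, define

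$$\Delta_j=\sum_\mu\mathbb E\log\frac{p_\mu(\Pi,X)}{\bar p_\mu(\Pi,X)},\qquad I_j=I(\Pi;X\mid X|_{V_j}).$$

The quantity $\Delta_j$ is the KL divergence between the laws of $(X,\Pi)$ in the two models. In model $j$, the law of $\Pi$ given $X$ depends only on $X|_{V_{j+1}}$. The variational formula for mutual information therefore gives

$$I_{j+1}\le\Delta_j,\qquad\text{and also}\qquad I_0\le s. \tag{5}$$

To bound $\Delta_j$, fix $\mu$. Enlarge $V_j^\mu$ to $\mathbb R^m$ by adding orthonormal eigenvectors of $P_\mu$ one at a time. This factors $p_\mu/\bar p_\mu$ into at most $m$ ratios $h=p^+/p^-$, where

$$p^-=\mathbb E[p_\mu\mid Y],\qquad p^+=\mathbb E[p_\mu\mid Y,x].$$

Here $Y$ is the restriction of $X$ to the current subspace, and $x$ is the image of the next eigenvector.

Given $Y$, the vector $x$ is uniform on the sphere orthogonal to the image of $Y$. The restriction of $\hat P_\mu$ to that orthogonal complement is a uniformly random projection. Its range and kernel both have dimension at least $\lfloor\theta N\rfloor$. Revealing $x$ conditions one of these two subspaces to contain $x$.

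If $p^-\ge e^{-3s}$, Lemma 7 thus gives $\mathbb E_xh^q\le4$ with $q=N^{\delta/5}$, for large $N$. By the Donsker–Varadhan inequality,

$$\mathbb E[\log h\mid Y,\Pi]\le\frac1q\Big(\mathrm{KL}\big(\mathrm{law}(x\mid Y,\Pi)\,\big\|\,\mathrm{law}(x\mid Y)\big)+\log4\Big).$$

The divergence has mean $I(\Pi;x\mid Y)\le I_j$, because $Y$ determines $X|_{V_j}$.

If $p^-<e^{-3s}$, we use $\log h\le\log(1/p^-)$ and $\Pr(\Pi=t\mid Y)\le p^-$. These transcripts contribute at most $2^s\cdot3se^{-3s}=o(1)$ in total.

Summing over the steps and the machines gives

$$\Delta_j\le MmN^{-\delta/5}I_j+o(1).$$

Together with (5), this yields $\Delta_j\le(MmN^{-\delta/5})^{j+1}s+o(1)$. For $j=\lceil5/\delta\rceil$ the right side tends to zero, and Pinsker's inequality finishes the proof. ∎

### A.5 Concluding the Lower Bound

For $k=1$ the claim is only that some communication is needed, which holds because $\varepsilon<1$. Let $k\ge2$. Since $M(1-\alpha)>1$, we can fix $\theta\in(0,1/2)$ with

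$$\max\Big\{1+2\theta,\ \frac{(1+\sqrt{M\theta})^2}{(1-\sqrt\theta)^2}\Big\}<M(1-\alpha). \tag{6}$$

The random tuple $(Q_\mu)$ of §A.4 is then admissible with probability $1-o(1)$. To see this, let $I-Q_\mu$ project onto the columns of an $N\times\lfloor\theta N\rfloor$ Gaussian matrix $G_\mu$. Then

$$\Big\|\sum_\mu(I-Q_\mu)\Big\|_{\rm op}\le\frac{\|[G_1\cdots G_M]\|_{\rm op}^2}{\min_\mu\sigma_{\min}(G_\mu)^2},$$

and the right side converges in probability to the second quantity in (6).

***Path instances.*** For a word $\omega=(\mu_1,\dots,\mu_\ell)$, work in $\mathbb R^{\ell+1}$ with orthonormal basis $b_0,\dots,b_\ell$. Put

$$a_i=\cos\theta\,b_{i-1}+\sin\theta\,b_i,\qquad P_\mu^{(\omega)}=I-\sum_{i:\mu_i=\mu}a_ia_i^\top,\qquad c^{(\omega)}=b_0,\qquad w^{(\omega)}=b_\ell .$$

The vectors $a_i$ belonging to one machine have disjoint supports, so these are projections. The Gram matrix of all the $a_i$ has norm at most $1+2\theta$, so the tuple is admissible by (6).

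Each $P_\mu^{(\omega)}$ is tridiagonal, and its $(i,i-1)$ entry is nonzero exactly when $\mu=\mu_i$. Therefore

$$\text{for }|\omega'|\le|\omega|,\qquad\langle w^{(\omega)},P^{(\omega)}_{\omega'}c^{(\omega)}\rangle\ne0\iff\omega'=\omega. \tag{7}$$

Applying (7) to a longest word of a nonzero polynomial shows that $\|\cdot\|_\alpha$ is a norm. In particular every $E_k$ is positive.

***The dual instance.*** The polynomials of degree at most $k$ form a finite-dimensional space. By compactness of its unit sphere, finitely many admissible tuples approximate $\|\cdot\|_\alpha$ on this space to any prescribed relative error. Since $E_k>\varepsilon$, a suitable direct sum $P$ is admissible and satisfies

$$\varepsilon_*:=\min_{f\in\mathcal W_k}\|I-f(P)\|_{\rm op}>\varepsilon .$$

By duality, there is a matrix $Z$ of nuclear norm one with $\operatorname{tr}Z=\varepsilon_*$ and $\langle Z,P_\omega\rangle=0$ for $1\le|\omega|\le k$. Take its singular value decomposition $Z=\sum_i\sigma_iu_iv_i^\top$, and set

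$$P^{(0)}_\mu=P_\mu\otimes I,\qquad w^{(0)}=\sum_i\sqrt{\sigma_i}\,u_i\otimes e_i,\qquad c^{(0)}=\sum_i\sqrt{\sigma_i}\,v_i\otimes e_i .$$

These are unit vectors, and

$$\langle w^{(0)},c^{(0)}\rangle=\varepsilon_*,\qquad\langle w^{(0)},P^{(0)}_\omega c^{(0)}\rangle=0\quad(1\le|\omega|\le k). \tag{8}$$

***A family of instances.*** Let $L$ be given by Lemma 8 for $\delta=1/k$. Let $\mathcal G$ consist of the index $0$ and all words of lengths $k+1,\dots,L+1$. Fix positive weights $\beta_g$ that sum to one and satisfy $\beta_0\varepsilon_*>\varepsilon$. Write $Z_g(\omega)=\langle w^{(g)},P^{(g)}_\omega c^{(g)}\rangle$.

There is a vector $y\in\mathbb R^{\mathcal G}$ with $y_0=1$ and

$$\sum_{g\in\mathcal G}\beta_gy_gZ_g(\omega)=0\qquad(1\le|\omega|\le L+1). \tag{9}$$

Indeed, by (7) and (8) the equations with $|\omega|\le k$ hold automatically. By (7), the others form a triangular system with nonzero diagonal.

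Let $m$ be twice the total dimension of the instances in $\mathcal G$. Set $n=\lfloor d/m\rfloor-2$ and $N=d-m(n+2)/2$, so that $n\le d/2\le N$. For $t\in[-1,1]^{\mathcal G}$, choose unit vectors $u_g,v_g\in\mathbb R^{n+2}$ with $\langle u_g,v_g\rangle=t_g$. Form the $d$-dimensional instance

$$P_\mu=\bigoplus_g\big(P_\mu^{(g)}\otimes I_{n+2}\big)\oplus Q_\mu,$$

$$w=\bigoplus_g\sqrt{\beta_g}\,w^{(g)}\otimes u_g\oplus0,\qquad c=\bigoplus_g\sqrt{\beta_g}\,c^{(g)}\otimes v_g\oplus0,$$

and apply a Haar-random orthogonal change of basis. The resulting law depends only on $t$. The instance is admissible with probability $1-o(1)$, has $|w|=|c|=1$, and has missing entry $\beta_0\varepsilon_*t_0$.

Suppose that a correct protocol uses $s$ bits, where $s+\log n\le\zeta n^{1-1/k}$ and $\zeta\le1$. Let $F(t)$ be the probability that its output is positive.

We smooth $F$ in the path coordinates. Set $\tilde F(t)=\mathbb EF(t+\xi/2)$, where $\xi_0=0$ and the other $\xi_g$ are independent with density $\psi(x)\propto(1-x^2)^{(n-1)/2}$ on $[-1,1]$. This function is defined on the box $|t_0|\le1$, $|t_g|\le1/2$ for $g\ne0$. Correctness gives

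$$\tilde F(1,0,\dots,0)-\tilde F(-1,0,\dots,0)\ge\tfrac13-o(1). \tag{10}$$

***Moves along $y$.*** Choose all $u_g,v_g$ in the first two coordinates. Then $w$ and $c$ lie in a fixed invariant subspace of dimension $m$. The instance is obtained from one in Lemma 8 by appending a fixed summand and changing basis, which the machines can do without communication.

The moments $\langle c,P_\omega c\rangle$ and $\langle w,P_\omega w\rangle$ do not depend on $t$. The cross moments are $\langle w,P_\omega c\rangle=\sum_g\beta_gt_gZ_g(\omega)$. By (9), adding a multiple of $y$ to $t$ preserves all the source moments required in Lemma 8. Since $s\le N^{1-1/k}$, we obtain

$$|\tilde F(t+\lambda y)-\tilde F(t)|=o(1) \tag{11}$$

uniformly whenever both points lie in the box.

***Moves along a path coordinate.*** Let $g=(\mu_1,\dots,\mu_\ell)$ and $|t_g|\le1/2$. Take $O_1,\dots,O_\ell$ and $\tau$ as in §A.3. Choose unit vectors $u',v'\in\mathbb R^2$ with $\langle u',v'\rangle=2t_g$, and set

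$$u_g=\tfrac1{\sqrt2}\big(u',\,(O_\ell\cdots O_1)^\top e_1\big),\qquad v_g=\tfrac1{\sqrt2}(v',\,e_1).$$

Then $\langle u_g,v_g\rangle=t_g+\tau/2$. In summand $g$, change basis by the orthogonal matrix $\sum_{i=0}^\ell b_ib_i^\top\otimes(I_2\oplus O_i\cdots O_1)$.

After this change, $w$ and $c$ no longer depend on the $O_i$. The diagonal blocks of each projection are unchanged. Its $(i,i-1)$ block is a fixed multiple of $I_2\oplus O_i$, and is nonzero only for machine $\mu_i$. Each machine can thus construct its input from its own matrices and public randomness. Lemma 5 therefore bounds $|\mathbb E[\tau F(\dots,t_g+\tau/2,\dots)]|$ for all values of the other coordinates.

The density of $\tau$ is $\varphi(x)\propto(1-x^2)^{(n-3)/2}$, and $\psi'(x)=-nx\varphi(x)$. Differentiating the convolution gives

$$\frac{\partial\tilde F}{\partial t_g}=2n\,\mathbb E\big[\tau F(\dots,t_g+\tau/2,\dots)\big],$$

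where the other coordinates are smoothed as before. Since $\ell-1\ge k$ and $s+\log n\le n$,

$$\Big|\frac{\partial\tilde F}{\partial t_g}\Big|\le C\Big(\frac{(s+\log n)^{\ell-1}}{n^{\ell-2}}\Big)^{1/2}\le C\Big(\frac{(s+\log n)^k}{n^{k-1}}\Big)^{1/2}\le C\zeta^{k/2}. \tag{12}$$

*Proof of the lower bound in Theorem 1.* Fix an integer $J\ge4\|y\|_\infty$. Start at $(-1,0,\dots,0)$ and repeat the following $J$ times: add $2y/J$, then return the path coordinates to zero. This route stays in the box and ends at $(1,0,\dots,0)$. By (10), (11) and (12),

$$\tfrac13-o(1)\le CJ|\mathcal G|\,\zeta^{k/2}+o(1).$$

The constants $C$, $J$ and $|\mathcal G|$ depend on neither $d$ nor $\zeta$. For a sufficiently small constant $\zeta$ and large $d$, this is a contradiction. Hence every correct protocol uses

$$s>\zeta n^{1-1/k}-\log n=\Omega(d^{1-1/k})$$

bits. ∎
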